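\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal Eigenvalue Inclusion Sets for Hermitian Block Matrices\\ with Given Block Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the possible eigenvalues of a complex Hermitian block matrix when each eigenvalue of each diagonal block, and each singular value of each off-diagonal block, lies in a given interval. The block pattern and the block sizes are arbitrary. We extend the R-matrix method to interior eigenvalues and prove that every real number that the extended method fails to exclude is an eigenvalue of some matrix with the given data. For saddle-point matrices with a bipartite block pattern, it follows that the complete spectra of the blocks give no better interior or extremal bounds than their extreme values do. The same conclusions hold within the real symmetric matrices if all multiplicities are doubled.
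\end{abstract}

\section{Introduction}
\label{sec:intro}

Convergence estimates for symmetric indefinite systems rest on intervals that contain the eigenvalues and avoid the origin. For block matrices, these intervals are usually expressed through the eigenvalues of the diagonal blocks and the singular values of the off-diagonal blocks. The classical saddle-point case goes back to \cite{rw92,sw94}. Larger systems have been treated one pattern at a time; see \cite{bg22,bmpp25} for block-tridiagonal matrices and \cite{bb26} for block-arrow matrices.

Bradley and Greif \cite{bg26} sort double saddle-point matrices into the forms
\[
\sA=\begin{bmatrix}A_1&B_1^T&B_2^T\\ B_1&-A_2&0\\ B_2&0&-A_3\end{bmatrix},
\qquad
\sT=\begin{bmatrix}A_1&B_1^T&0\\ B_1&-A_2&B_2^T\\ 0&B_2&A_3\end{bmatrix},
\]
and discuss two ways of bounding their eigenvalues. The R-matrix method replaces each block by a number. It works for any pattern, but gives only the two extremal bounds. Energy estimates also give the two interior bounds, those next to the origin, but need a new argument for each pattern. The negative interior bound for $\sA$ in \cite{bg26} requires full-rank blocks and a principal angle, and it is pessimistic in the authors' Stokes--Darcy experiment.

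How much could be gained from a better argument, or from knowing more of the spectra of the blocks? We answer this question for all patterns at once. Throughout, eigenvalues $\lambda_\ell(\cdot)$ are listed in increasing order and singular values $\sigma_\ell(\cdot)$ in decreasing order.

\begin{definition}
\label{def:class}
Let $(V,E)$ be a simple graph on $V=\{1,\dots,k\}$, and let $n_1,\dots,n_k\ge1$ have sum $N$. Given real numbers $\mu^\pm_{i,\ell}$ and nonnegative numbers $\sigma^\pm_{e,\ell}$, called the data, the class $\sC$ consists of the complex Hermitian matrices $M$ with blocks $M_{ij}\in\mathbb{C}^{n_i\times n_j}$ such that
\begin{enumerate}[label={[D\arabic*]}]
\item $\mu^-_{i,\ell}\le\lambda_\ell(M_{ii})\le\mu^+_{i,\ell}$ for $i\in V$ and $1\le\ell\le n_i$;
\item $\sigma^-_{e,\ell}\le\sigma_\ell(M_{ij})\le\sigma^+_{e,\ell}$ for $e=ij\in E$ and $1\le\ell\le\min(n_i,n_j)$;
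\item all other blocks are zero.
\end{enumerate}
We assume that $\sC$ is nonempty, and denote by $\Sigma$ the set of all eigenvalues of its members.
\end{definition}

The set $\Sigma$ is the smallest inclusion set that is valid on all of $\sC$. The data may record only the extreme values, as in \cite[Table 1]{bg26}, or also the ranks, or the complete spectra of the blocks. Our results are as follows.
\begin{itemize}
\item A finite family of reduced matrices, each of order at most $k$, determines $\Sigma$ exactly (Theorem~\ref{thm:main}).
\item Suppose that the pattern is bipartite, with positive semidefinite diagonal blocks on one side and negative semidefinite ones on the other. This covers $\sA$, $\sT$, and multiple saddle-point matrices. Then the optimal interior and extremal bounds involve only the extreme values of each block, even when the complete spectra are known (Theorem~\ref{thm:saddle}).
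\item Suppose that the data consist of the ranks of the off-diagonal blocks and one interval per block. Then $\Sigma$ depends on the sizes and ranks only through which nullities are zero (Theorem~\ref{thm:ranks}). A small nullity, as allowed by Condition [C3] of \cite{bg26}, therefore gives the same inclusion set as a large one.
\end{itemize}
The bounds apply to real symmetric matrices as they stand. Their optimality among real matrices needs a condition on the multiplicities or the dimensions (Corollary~\ref{cor:real}).

There are several precedents. For non-Hermitian scalar matrices with given diagonal and given off-diagonal moduli, the exact eigenvalue set is due to Levinger and Varga \cite{lv66}; see also \cite{ch66}, and \cite{vk95} for partitioned matrices. The analogous set for a sum of matrices from two unitary orbits is studied in \cite{lps08}. When the diagonal blocks are multiples of the identity and the others are multiples of unitary matrices, our question belongs to the theory of magnetic and covering graphs. There, the recent preprint \cite{cover} shows that the maximal abelian cover has the largest spectrum, and we claim nothing new in that case.

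Our proof borrows several ideas from that theory. Bracketing by removal of vertices and edges appears in \cite{flp18}. The index of the second variation with respect to phases was computed in \cite{b13,cdv13}, and eigenvectors with vanishing entries were analyzed in \cite{ag23}. The passage from a second-order condition to a global Weyl-type bound is the theme of \cite{bccm22}. What we add is an inertia count that accommodates rectangular blocks, rank deficiency, and arbitrary block spectra. These features produce eigenvalues that scalar models do not have (Example~\ref{ex:rect}).

Section~\ref{sec:reduced} introduces the reduced matrices, and Section~\ref{sec:opt} proves that their bounds are optimal. Section~\ref{sec:cons} derives the consequences listed above, and Section~\ref{sec:concl} discusses what remains open.

\section{Reduced matrices for interior eigenvalues}
\label{sec:reduced}

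The R-matrix method replaces every block by its least favorable value. In this section we allow more favorable values, at the price of losing control of a known number of eigenvalues.

\paragraph{Notation}
We write $\nu(X)$ for the number of negative eigenvalues of a Hermitian matrix $X$, and call the corresponding number for a real quadratic form its index. Inequalities between vectors are entrywise. For $Z\subseteq V$ we put $n_Z=\sum_{i\in Z}n_i$. For a matrix $B$ we put
\[
\widehat B=\begin{bmatrix}0&B\\ B^*&0\end{bmatrix};
\]
its eigenvalues are $\pm\sigma_\ell(B)$, padded with zeros. For $i\in V$ and $e=ij\in E$, let
\[
a_i(c)=\mu^-_{i,c+1}\quad(0\le c<n_i),\qquad
b_e(c)=\begin{cases}
-\sigma^+_{e,c+1}, & 0\le c<\min(n_i,n_j),\\
0, & \min(n_i,n_j)\le c<\max(n_i,n_j),\\
\sigma^-_{e,n_i+n_j-c}, & \max(n_i,n_j)\le c<n_i+n_j.
\end{cases}
\]
These are the lower bounds that the data give for $\lambda_{c+1}(M_{ii})$ and $\lambda_{c+1}(\widehat M_{ij})$. Hence, for $M\in\sC$,
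\begin{equation}
\label{eq:local}
\nu\big(M_{ii}-a_i(c)I\big)\le c,\qquad \nu\big(\widehat M_{ij}-b_e(c)I\big)\le c.
\end{equation}

\begin{definition}
A selection consists of a set $Z\subseteq V$ of deleted vertices, an integer $c_i$ for each $i\notin Z$, and an integer $c_e$ for each edge not meeting $Z$, in the ranges above. Its cost is
\[
n_Z+\sum_i c_i+\sum_e c_e.
\]
Its reduced matrix is the real symmetric matrix $R$ indexed by $V\setminus Z$, with $R_{ii}=a_i(c_i)$, $R_{ij}=b_e(c_e)$ for $e=ij$, and zeros elsewhere. Its value is
\[
\beta(R)=\sup\{t:\ Rr\ge tr\ \text{for some }r>0\},
\]
with $\beta(R)=+\infty$ if $Z=V$.
\end{definition}

If $R$ has a positive eigenvector $w$, then $\beta(R)$ is the corresponding eigenvalue, as we see by multiplying $Rr\ge tr$ by $w^T$. There is one selection of cost zero, and its reduced matrix is the matrix $R^-$ of \cite[Section 4.3.1]{bg26}.

\begin{lemma}[Splitting the inertia]
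\label{lem:split}
Let $X$ be a Hermitian block matrix and $R$ a real symmetric matrix, both with pattern contained in $(V,E)$. Blocks of size zero are allowed. If $Rr\ge tr$ with $r>0$, then
\[
\nu(X-tI)\le\sum_{i\in V}\nu(X_{ii}-R_{ii}I)+\sum_{ij\in E}\nu(\widehat X_{ij}-R_{ij}I).
\]
\end{lemma}

\begin{proof}
For a block vector $x$, let $w_{ij}$ be the vector obtained by stacking $x_i/r_i$ on $x_j/r_j$. Expanding the right-hand side verifies that
\[
x^*(X-tI)x=\sum_i x_i^*(X_{ii}-R_{ii}I)x_i
+\sum_{ij\in E}r_ir_j\,w_{ij}^*(\widehat X_{ij}-R_{ij}I)w_{ij}
+\sum_i\Big(\frac{(Rr)_i}{r_i}-t\Big)\|x_i\|^2 .
\]
The last sum is nonnegative. Each other term is nonnegative on a subspace whose codimension is the corresponding value of $\nu$. Intersecting these subspaces gives the result.
\end{proof}

\begin{theorem}[Eigenvalue bounds from selections]
\label{thm:bound}
If a selection has cost $c$ and reduced matrix $R$, then every $M\in\sC$ has at most $c$ eigenvalues smaller than $\beta(R)$.
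\end{theorem}

\begin{proof}
Let $t<\beta(R)$. By Lemma~\ref{lem:split} and \eqref{eq:local}, the principal submatrix of $M$ on $V\setminus Z$ has at most $c-n_Z$ eigenvalues below $t$. By interlacing, $M$ has at most $c$. Now let $t$ increase to $\beta(R)$.
\end{proof}

Upper bounds are obtained from $-\sC$, which is a class of the same kind.

\begin{example}
\label{ex:arrow}
Consider $\sA$ with $A_1\succ0$, $A_2,A_3\succeq0$, $B_1,B_2\ne0$, and $n_1\ge n_2,n_3$. As in \cite{bg26}, let $\mu_i^{\min},\mu_i^{\max}$ be the extreme eigenvalues of $A_i$ and $\sigma_i^{\min},\sigma_i^{\max}$ the extreme singular values of $B_i$. Order the last two blocks so that $\mu_3^{\min}\le\mu_2^{\min}$. For $-\sA$, the selection whose only cost is $c_{13}=n_1$ gives
\[
R=\begin{bmatrix}-\mu_1^{\max}&-\sigma_1^{\max}&\sigma_2^{\min}\\ -\sigma_1^{\max}&\mu_2^{\min}&0\\ \sigma_2^{\min}&0&\mu_3^{\min}\end{bmatrix}.
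\]
Let $\omega=\lambda_2(R)$. If $\sigma_2^{\min}>0$ and $\mu_3^{\min}<\mu_2^{\min}$, then $\mu_3^{\min}<\omega<\mu_2^{\min}$. The eigenvector
\[
\big(1,\ \sigma_1^{\max}/(\mu_2^{\min}-\omega),\ \sigma_2^{\min}/(\omega-\mu_3^{\min})\big)
\]
is then positive, so $\beta(R)=\omega$. Otherwise $\omega=\mu_3^{\min}$, which is the value obtained by deleting vertex~1, again at cost $n_1$. Thus all eigenvalues of $\sA$ other than its $n_1$ positive ones are at most $-\omega$. For $\mu_3^{\min}=0$ this is a cubic bound of \cite{bg22}, after negation and reordering. It needs no rank assumption on $B_1$, so the interface block in \cite[Example 1]{bg26} need not be regularized.

Aligning the relevant eigenvectors and singular vectors makes $-R$ a direct summand of a matrix with the same block spectra as $\sA$, so $-\omega$ is attained. If $A_2$ and $A_3$ are both singular, then $\omega=0$. A nonzero bound must then use a relation between blocks, such as the principal angle in \cite[Theorem 5]{bg26}.
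\end{example}

\section{Optimality of the bounds}
\label{sec:opt}

We now prove that selections detect every gap of $\Sigma$. We take a member of $\sC$ with an eigenvalue at the upper end of a gap. First-order conditions at this matrix produce a reduced matrix, and second-order conditions show that its cost is the right one.

The class $\sC$ is compact, and its blocks can be chosen independently of one another. It is also connected, because the admissible ordered lists of eigenvalues and singular values form a convex set and the unitary groups are connected. Hence $\Sigma$ is a union of at most $N$ closed intervals.

We say that $\sC$ is \emph{separated at $(\lambda,p)$} if $\nu(M-\lambda I)=p$ for all $M\in\sC$. By connectedness, this holds for some $p$ whenever $\lambda\notin\Sigma$. If $\sC$ is separated at $(\lambda,p)$ with $p<N$, then it is also separated at $(\lambda_*,p)$, where
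\begin{equation}
\label{eq:edge}
\lambda_*=\min_{M\in\sC}\lambda_{p+1}(M)\ge\lambda .
\end{equation}

\subsection{Variations at the end of a gap}

We begin with two elementary lemmas.

\begin{lemma}[Variations that preserve the inertia]
\label{lem:var}
Let the Hermitian matrix $H(t)$ and the vector $x(t)$ depend smoothly on $t\in\mathbb{R}^s$, with $H(0)x(0)=0$ and $\nu(H(0))=p$. Put $\phi(t)=x(t)^*H(t)x(t)$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $K$ such that $\phi(t)\ge-K\|t\|^2$ for all small $t$ with $\nu(H(t))=p$.
\item If $\nu(H(t))=p$ for all small $t$, then $\phi(t)=Q(t)+O(\|t\|^3)$ for a real quadratic form $Q$ of index at most $2p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of $H(0)$, write
\[
H(t)=\begin{bmatrix}-P&C\\ C^*&D\end{bmatrix},\qquad x(t)=\begin{bmatrix}y\\ w\end{bmatrix},
\]
where $P$ has order $p$ and is positive definite for small $t$. Both $C$ and $y$ vanish at $t=0$. The function $\psi=P^{1/2}(y-P^{-1}Cw)$ is smooth, takes values in $\mathbb{C}^p$, vanishes at $0$, and satisfies
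\[
\phi+\|\psi\|^2=w^*(D+C^*P^{-1}C)w .
\]
If $\nu(H(t))=p$, the Schur complement on the right is positive semidefinite. This proves (i). In case (ii), $\phi+\|\psi\|^2$ has a local minimum at $0$. So $\phi$ has no linear term, and $Q$ is nonnegative on $\ker\psi'(0)$, whose real codimension is at most $2p$.
\end{proof}

\begin{lemma}[Stationary pairs]
\label{lem:pair}
Let $u,v$ be unit vectors. If $\re u^*\Omega Bv=0$ for all skew-Hermitian $\Omega$, then $Bv=hu$ with $h$ real. If also $\re u^*B\Omega'v=0$ for all skew-Hermitian $\Omega'$, then $B^*u=hv$.
\end{lemma}

\begin{proof}
The vectors $\Omega u$ fill the real hyperplane $\{w:\re u^*w=0\}$, whose real orthogonal complement is $\mathbb{R}u$. This gives $Bv=hu$. Likewise $B^*u=h'v$ with $h'$ real, and $h=u^*Bv=h'$.
\end{proof}

For the next results, suppose that $\sC$ is separated at $(\lambda_*,p)$, and that $Mx=\lambda_*x$ with $M\in\sC$ and $x\ne0$. Let
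\[
S=\{i:x_i\ne0\},\qquad r=(\|x_i\|)_{i\in S}.
\]
A block-diagonal unitary similarity preserves $\sC$, so we may assume that $x_i=r_i\eone$ for $i\in S$, where $\eone$ is the first coordinate vector.

\begin{lemma}[First-order structure]
\label{lem:first}
For $i,j\in S$ we have
\[
M_{ij}=\begin{bmatrix}h_{ij}&0\\0&M'_{ij}\end{bmatrix}
\]
with $h_{ij}$ real, and $R_S=(h_{ij})$ satisfies $R_Sr=\lambda_*r$. For $i\in S$ and for edges $e=ij$ within $S$, put
\[
c_i=\nu(M'_{ii}-h_{ii}I),\qquad c'_e=\nu(\widehat M'_{ij}-h_{ij}I),\qquad
c_e=\begin{cases}c'_e+1,&h_{ij}>0,\\ c'_e,&h_{ij}\le0.\end{cases}
\]
Then $h_{ii}=a_i(c_i)$ and $h_{ij}=b_e(c_e)$. In particular, $R_S$ is a reduced matrix.
\end{lemma}

\begin{proof}
We remain in $\sC$ if we conjugate one diagonal block by $\exp(t\Omega)$, or multiply one off-diagonal block by $\exp(t\Omega)$ on either side, with $\Omega$ skew-Hermitian. Here and below, $M_{ji}$ changes together with $M_{ij}$. By Lemma~\ref{lem:var}(ii), the form $x^*(M-\lambda_*I)x$ is stationary under these variations. Lemma~\ref{lem:pair} then gives the stated shape of the blocks, and $Mx=\lambda_*x$ gives $R_Sr=\lambda_*r$.

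Next, decrease one number $h_{ii}$, or one number $h_{ij}$ with $ij\in E$, by $t>0$. This lowers $x^*(M-\lambda_*I)x$ by a positive multiple of $t$. By Lemma~\ref{lem:var}(i), the new matrix lies outside $\sC$ for all small $t$. Only one ordered eigenvalue or singular value moves, so it must have been at an end of its interval. There are three cases.
\begin{itemize}
\item For $h_{ii}$, the eigenvalue $\lambda_{c_i+1}(M_{ii})$ decreases. Hence $h_{ii}=\mu^-_{i,c_i+1}=a_i(c_i)$.
\item If $h_{ij}\le0$, then $c_e$ counts the singular values of $M'_{ij}$ that exceed $|h_{ij}|$, and $\sigma_{c_e+1}(M_{ij})$ increases. Hence $h_{ij}=-\sigma^+_{e,c_e+1}=b_e(c_e)$.
\item If $h_{ij}>0$, let $g$ count the singular values of $M'_{ij}$ that are at least $h_{ij}$. Then $c_e=n_i+n_j-(g+1)$, and $\sigma_{g+1}(M_{ij})$ decreases. Hence $h_{ij}=\sigma^-_{e,g+1}=b_e(c_e)$.\qedhere
\end{itemize}
\end{proof}

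\subsection{Vanishing components of the eigenvector}

The blocks that join $S$ to its complement require a nondegeneracy condition, which we arrange by enlarging the class slightly. We call the numbers $\sigma^\pm_{e,\ell}$ the \emph{endpoints} of the edge $e$. The data are \emph{generic} if the following hold.
\begin{enumerate}[label={[G\arabic*]}]
\item Every $\sigma^+_{e,\ell}$ is positive.
\item Let $w$ be a positive eigenvector of a reduced matrix with index set $T$, and let $j\notin T$ have a neighbor in $T$. Then $\sum_{i\in T,\,ij\in E}\alpha_iw_i\ne0$ whenever each $\alpha_i$ is, up to sign, a nonzero endpoint of $ij$.
\end{enumerate}
Generic data remain generic when restricted to a subset of the vertices.

\begin{lemma}[Generic enlargement]
\label{lem:generic}
Any data can be made generic by decreasing the $\mu^-_{i,\ell}$ and the nonzero $\sigma^-_{e,\ell}$, and increasing the $\sigma^+_{e,\ell}$, by arbitrarily small amounts.
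\end{lemma}

\begin{proof}
Choose the amounts independently and uniformly in $(0,\varepsilon)$, with $\varepsilon$ smaller than every nonzero $\sigma^-_{e,\ell}$. Then [G1] holds. Fix a selection. For any off-diagonal entries, the discriminant of the characteristic polynomial of $R$ is a nonzero polynomial in the diagonal entries, as we see by taking those far apart. So $R$ almost surely has simple eigenvalues, and hence at most one positive unit eigenvector $w$.

This vector depends only on the data within $T$. Given those data, each sum in [G2] is a nonzero linear form in independent continuous random variables, and is almost surely nonzero. There are finitely many selections and finitely many such sums.
\end{proof}

\begin{lemma}[Control of a vanishing component]
\label{lem:zero}
In the setting of Lemma~\ref{lem:first}, let the data be generic, and let $j\notin S$ have a neighbor in $S$. Then there are admissible blocks $M_{ji}(\zeta)$, $i\in S$, depending smoothly on small $\zeta\in\mathbb{C}^{n_j}$, such that $M_{ji}(0)=M_{ji}$ and
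\[
\sum_{i\in S}M_{ji}(\zeta)x_i=\zeta+O(\|\zeta\|^2).
\]
\end{lemma}

\begin{proof}
Let $i$ range over the neighbors of $j$ in $S$. Call a singular value of $M_{ji}$ \emph{pinned} if it is a nonzero endpoint of $ij$. Let $\Pi_i$ and $\Pi'_i$ be the orthogonal projectors whose kernels are spanned by the left and the right singular vectors of the pinned values, respectively. Consider the blocks
\[
\exp(\Omega_i)\,(M_{ji}+\Pi_iX_i\Pi'_i)\,\exp(\Omega'_i),
\]
with $\Omega_i,\Omega'_i$ skew-Hermitian and $X_i$ small. The pinned values do not move, and they keep their positions in the ordered list. By [G1], every other singular value lies in the interior of its interval relative to $[0,\infty)$. These blocks are therefore admissible.

Apply the blocks to the vectors $x_i$ and add the results. This defines a smooth function $F$ of the parameters, and $F(0)=0$ by block row $j$ of $Mx=\lambda_*x$. We claim that the real-linear map $F'(0)$ is onto $\mathbb{C}^{n_j}$. The lemma then follows by taking the parameters to be a linear right inverse of $F'(0)$ applied to $\zeta$.

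If the claim fails, there is a unit vector $y$ with $\re y^*F'(0)=0$. Varying $\Omega_i$ and $\Omega'_i$, we obtain from Lemma~\ref{lem:pair} real numbers $\alpha_i$ with
\[
M_{ji}\eone=\alpha_iy,\qquad M_{ji}^*y=\alpha_i\eone .
\]
If $|\alpha_i|$ were not pinned, we would have $\Pi_iy=y$ and $\Pi'_i\eone=\eone$. The derivative of $F$ in the direction $X_i=y\eone^*$ would be $r_iy$, contrary to the choice of $y$. So every $|\alpha_i|$ is a nonzero endpoint. But $\sum_i\alpha_ir_i=y^*F(0)=0$, which contradicts [G2] for $R_S$.
\end{proof}

\subsection{Counting the inertia}

The next proposition is the central step. Its proof compares two counts of $p$.

\begin{proposition}[Selections for generic data]
\label{prop:generic}
Suppose that the data are generic and that $\sC$ is separated at $(\lambda,p)$. Then some selection of cost $p$ satisfies $Rr\ge\lambda r$ for some $r>0$, this condition being vacuous if all vertices are deleted.
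\end{proposition}

\begin{proof}
We use induction on $k$. If $p=N$, which includes the case $k=0$, we delete every vertex. Otherwise, let $M$ attain the minimum $\lambda_*$ in \eqref{eq:edge}, let $x$ be a corresponding eigenvector, and adopt the notation of Lemma~\ref{lem:first}.

Let $Z$ be the set of vertices outside $S$ that have a neighbor in $S$, and let $W=V\setminus(S\cup Z)$. No edge joins $S$ to $W$. Put $H=M-\lambda_*I$ and
\[
m=\nu(R_S-\lambda_*I),\qquad q=\nu(H_{WW}),\qquad c'=\sum_{i\in S}c_i+\sum_{e\subseteq S}c'_e .
\]
Let $f$ be the number of edges within $S$ with $h_{ij}>0$. The entries of $R_S$ then have total cost $c'+f$.

\medskip\noindent\textbf{Upper bound on $p$.}
Interlacing gives $p\le n_Z+q+\nu(H_{SS})$. After a permutation, $H_{SS}$ is the direct sum of $R_S-\lambda_*I$ and $M'-\lambda_*I$, where $M'=(M'_{ij})$. Apply Lemma~\ref{lem:split} with $R=R_S$ and $t=\lambda_*$. For $X=M'$ it gives $\nu(M'-\lambda_*I)\le c'$, and for $X=R_S$ it gives $m\le f$. Hence
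\begin{equation}
\label{eq:upper}
p\le n_Z+q+c'+m,\qquad m\le f .
\end{equation}

\medskip\noindent\textbf{Lower bound on $p$.}
For a complex vector $z$, define the unitary matrix
\[
U(z)=\exp\begin{bmatrix}0&-z^*\\ z&0\end{bmatrix},\qquad\text{so that}\qquad
U(z)\eone=\begin{bmatrix}1-\|z\|^2/2\\ z\end{bmatrix}+O(\|z\|^3).
\]
We vary $x$ and $M$ simultaneously, with all of the following parameters independent.
\begin{itemize}
\item For $i\in S$, replace $x_i$ by $(r_i+\xi_i)\eone$ with $\xi_i$ real. For $j\notin S$, replace $x_j=0$ by $y_j\in\mathbb{C}^{n_j}$.
\item For $i\in S$, replace $M_{ii}$ by $U(z_i)^*M_{ii}U(z_i)$. To second order, its leading entry is
\[
h_{ii}+z_i^*(M'_{ii}-h_{ii}I)z_i .
\]
\item For $e=ij$ within $S$, replace $M_{ij}$ by $\exp(\mathrm{i}\theta_e)\,U(z_{e,i})^*M_{ij}U(z_{e,j})$ with $\theta_e$ real. Let $z_e$ stack $z_{e,i}$ on $z_{e,j}$. To second order, twice the real part of the leading entry is
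\[
2h_{ij}-h_{ij}\theta_e^2+z_e^*(\widehat M'_{ij}-h_{ij}I)z_e .
\]
\item For $j\in Z$ and $i\in S$, replace $M_{ji}$ by the block $M_{ji}(\zeta_j)$ of Lemma~\ref{lem:zero}.
\end{itemize}
All the resulting matrices lie in $\sC$, so Lemma~\ref{lem:var}(ii) applies. Since $R_Sr=\lambda_*r$, the quadratic form is
\begin{align*}
Q={}&\xi^T(R_S-\lambda_*I)\xi-\sum_{e=ij\subseteq S}r_ir_jh_{ij}\theta_e^2\\
&+\sum_{i\in S}r_i^2\,z_i^*(M'_{ii}-h_{ii}I)z_i+\sum_{e=ij\subseteq S}r_ir_j\,z_e^*(\widehat M'_{ij}-h_{ij}I)z_e\\
&+2\re y_Z^*\eta+y_W^*H_{WW}y_W,
\end{align*}
where
\[
\eta=\zeta+\sum_{i\in S}\xi_iH_{Zi}\eone+\tfrac12H_{ZZ}y_Z+H_{ZW}y_W .
\]
Replacing $\zeta$ by $\eta$ is an invertible change of variables, after which the terms of $Q$ involve disjoint sets of variables. As a real form, the first line has index $m+f$, the second has index $2c'$, and the third has index $2n_Z+2q$. Therefore
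\begin{equation}
\label{eq:lower}
2p\ge2(n_Z+q+c')+m+f .
\end{equation}

\medskip\noindent\textbf{Completing the selection.}
Together, \eqref{eq:upper} and \eqref{eq:lower} force $m=f$ and
\begin{equation}
\label{eq:exact}
p=n_Z+(c'+f)+q .
\end{equation}
Now replace $M_{WW}$ by any member of the class restricted to $W$. The new matrix lies in $\sC$ and still satisfies $Mx=\lambda_*x$, and $Z$, $c'$, and $f$ are unchanged. So \eqref{eq:exact} holds for it too, and $q$ is unchanged. This means that the restricted class is separated at $(\lambda_*,q)$.

Since $S$ is nonempty, induction gives a selection on $W$ of cost $q$ with $R_Wr_W\ge\lambda_*r_W$ and $r_W>0$. Combine it with $R_S$ and delete $Z$. The resulting selection has reduced matrix $R_S\oplus R_W$, and its cost is $p$ by \eqref{eq:exact}. As $\lambda_*\ge\lambda$, the positive vector $(r,r_W)$ has the required property.
\end{proof}

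\subsection{The exact eigenvalue set}

It remains to remove the genericity assumption. We use the convention $\lambda_{N+1}(M)=+\infty$.

\begin{theorem}[Optimality of selections]
\label{thm:main}
Let $\sC$ be any class as in Definition~\ref{def:class}, and let $\lambda\in\mathbb{R}$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\notin\Sigma$ and the members of $\sC$ have $p$ eigenvalues below $\lambda$, then
\[
\min_{M\in\sC}\lambda_{p+1}(M)=\max\{\beta(R):\ R\text{ comes from a selection of cost }p\}.
\]
\item We have $\lambda\notin\Sigma$ if and only if there are a selection for $\sC$ with value greater than $\lambda$ and a selection for $-\sC$ with value greater than $-\lambda$, whose costs add up to at most $N$.
\item The left endpoint of each component of $\Sigma$ is an eigenvalue of a reduced matrix of $\sC$. The right endpoint is the negative of an eigenvalue of a reduced matrix of $-\sC$.
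\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $p=N$ both sides are infinite, so let $p<N$ and denote the minimum by $\lambda_*$. By Theorem~\ref{thm:bound}, the maximum is at most $\lambda_*$.

Let $\sC_\varepsilon\supseteq\sC$ be the generic enlargements of Lemma~\ref{lem:generic}. As $\varepsilon\to0$, their members are bounded and all their limit points lie in $\sC$. Hence $\sC_\varepsilon$ is separated at $(\lambda,p)$ for small $\varepsilon$, and its minimum $\lambda_*^\varepsilon$ in \eqref{eq:edge} tends to $\lambda_*$. Proposition~\ref{prop:generic}, applied at $(\lambda_*^\varepsilon,p)$, gives a selection of cost $p$ with $R_\varepsilon r\ge\lambda_*^\varepsilon r$ and $r>0$. For the original data, the same selection has a reduced matrix $R$ that is entrywise at least $R_\varepsilon$. Thus $\beta(R)\ge\lambda_*^\varepsilon$, and we let $\varepsilon\to0$.

(ii) Necessity follows from (i), applied to $\sC$ and to $-\sC$. Conversely, let two selections with the stated values have costs $c$ and $\tilde c$. By Theorem~\ref{thm:bound}, a matrix $M\in\sC$ has at most $c$ eigenvalues in $(-\infty,\lambda]$ and at most $\tilde c$ in $[\lambda,\infty)$. Hence
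\begin{equation}
\label{eq:mult}
c+\tilde c-N\ge\dim\ker(M-\lambda I),
\end{equation}
and $c+\tilde c\le N$ implies $\lambda\notin\Sigma$.

(iii) A left endpoint equals $\lambda_*$ for any $\lambda$ slightly below it. Lemma~\ref{lem:first}, which does not use genericity, shows that it is an eigenvalue of $R_S$. Right endpoints are handled by passing to $-\sC$.
\end{proof}

\begin{remark}
\label{rem:gap}
The formula in (i) can fail if there is no gap below $\lambda_{p+1}$. Take the Hermitian $4\times4$ matrices with zero diagonal and unimodular off-diagonal entries, with all $n_i=1$. The identities $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=12$ imply $\lambda_2(M)\ge-\sqrt3$. A selection of cost one either deletes a vertex, and has value $-2$, or gives one edge the entry $+1$, and has value $-\sqrt5$. In the second case a positive eigenvector is $(2,2,1+\sqrt5,1+\sqrt5)$, up to ordering.
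\end{remark}

\section{Consequences for saddle-point systems}
\label{sec:cons}

Theorem~\ref{thm:main} turns questions about optimal bounds into questions about costs. We use it to identify information about the blocks that cannot improve the bounds, and then return to real matrices.

\subsection{Extreme values versus complete spectra}

Let $V$ be the disjoint union of nonempty sets $V_+$ and $V_-$, with every edge joining $V_+$ to $V_-$. We say that a Hermitian matrix $M^0$ with this pattern is \emph{of saddle-point type} if its diagonal blocks are positive semidefinite on $V_+$ and negative semidefinite on $V_-$. The pattern may contain cycles.

We associate two classes with $M^0$. In $\sC_{\rm all}$, every block has exactly the eigenvalues or singular values of the corresponding block of $M^0$. In the larger class $\sC_{\rm ext}$, these values need only lie between the smallest and the largest value for that block. Let $\Sigma_{\rm all}\subseteq\Sigma_{\rm ext}$ be the two eigenvalue sets.

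An \emph{assignment} $\pi$ deletes some vertices of $V_-$ and gives each remaining $j\in V_-$ a neighbor $\pi(j)$ with $n_{\pi(j)}\le n_j$. Its matrix $R_\pi$ is indexed by the vertices that are not deleted. It has diagonal entries $\lambda_{\min}(M^0_{ii})$, the entry $\sigma_{\min}(M^0_{ij})$ on each edge with $i=\pi(j)$, and the entry $-\sigma_{\max}(M^0_{ij})$ on every other edge. For both classes, $R_\pi$ is the reduced matrix of a selection of cost $n_{V_-}$.

\begin{theorem}[Only the extreme values matter]
\label{thm:saddle}
Let $M^0$ be of saddle-point type.
\begin{enumerate}[label=(\roman*)]
\item The sets $\Sigma_{\rm all}$ and $\Sigma_{\rm ext}$ have the same smallest element and the same largest element.
\item Either both sets contain $0$ or neither does. If neither does, they have the same smallest positive element, namely $\max_\pi\beta(R_\pi)$, and the same largest negative element, obtained in the same way from $-M^0$.
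\end{enumerate}
\end{theorem}

\begin{proof}
The selection of cost zero has the same reduced matrix for both classes. Part (i) therefore follows from Theorem~\ref{thm:main}(i) with $p=0$, applied to $M^0$ and $-M^0$.

For (ii), suppose that $0\notin\Sigma_{\rm all}$. By semidefiniteness, each member of $\sC_{\rm all}$ has at most $n_{V_-}$ negative and at most $n_{V_+}$ positive eigenvalues. Being nonsingular, it has exactly $p=n_{V_-}$ negative ones. By Theorem~\ref{thm:main}(i), the smallest positive element of $\Sigma_{\rm all}$ equals $\beta(R)$ for a selection of cost $p$. In particular, $Rr>0$ for some $r>0$.

Each $j\in V_-$ is either deleted, at cost $n_j$, or has $R_{jj}\le0$. In the second case row $j$ contains a positive entry $R_{ij}$, which costs at least $\max(n_i,n_j)\ge n_j$. Different vertices of $V_-$ lie on different edges, so these costs already add up to at least $p$. Consequently each of them equals $n_j$ and all other costs are zero. This says that $R=R_\pi$ for an assignment $\pi$.

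The same argument applies to $-M^0$, with $V_+$ and $V_-$ exchanged. The two selections have total cost $N$, and they have the same reduced matrices for $\pm\sC_{\rm ext}$. Hence $0\notin\Sigma_{\rm ext}$, and by Theorem~\ref{thm:bound} both interior bounds for $\Sigma_{\rm all}$ hold for $\Sigma_{\rm ext}$. The inclusion $\Sigma_{\rm all}\subseteq\Sigma_{\rm ext}$ gives the rest.
\end{proof}

\subsection{Block sizes and nullities}

We return to arbitrary patterns. Fix one interval $[\mu_i^-,\mu_i^+]$ for each vertex and one interval $[\sigma_e^-,\sigma_e^+]\subset(0,\infty)$ for each edge. A \emph{dimension vector} $d=(n,\rho)$ consists of sizes $n_i\ge1$ and ranks $1\le\rho_e\le\min(n_i,n_j)$. Its \emph{nullities} are the numbers $n_i-\rho_e$ with $i\in e$.

Let $\sC(d)$ be the class in which the off-diagonal blocks have ranks $\rho_e$, and the eigenvalues and nonzero singular values of the blocks lie in the fixed intervals. Let $\Sigma(d)$ be its eigenvalue set. Every reduced matrix of $\sC(d)$ is assembled from the choices in Table~\ref{tab:cost}, and the total of the listed prices is at most the cost of the selection.

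\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
position & choice & price\\ \hline\hline
vertex $i$ & $\mu_i^-$ & $0$\\ \hline
vertex $i$ & deleted & $n_i$\\ \hline
edge $e=ij$ & $-\sigma_e^+$ & $0$\\ \hline
edge $e=ij$ & $0$ & $\rho_e$\\ \hline
edge $e=ij$ & $\sigma_e^-$ & $n_i+n_j-\rho_e$\\ \hline
\end{tabular}
\caption{Entries of the reduced matrices of $\sC(d)$.}
\label{tab:cost}
\end{table}

\begin{theorem}[Dependence on the dimensions]
\label{thm:ranks}
Let the pattern and the intervals be fixed.
\begin{enumerate}[label=(\roman*)]
\item If every nullity that vanishes for $d$ also vanishes for $d'$, then $\Sigma(d')\subseteq\Sigma(d)$. In particular, $\Sigma(d)$ depends only on which nullities vanish.
\item We have $\Sigma(d)=\Sigma(d')$ for some $d'$ with all sizes at most $k+1$, and $\Sigma(d)$ is a union of at most $k(k+3)/2$ intervals. If the blocks on all edges have full rank, these numbers may be replaced by $k$ and $k(k+1)/2$.
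\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda\notin\Sigma(d)$, and take the two selections of Theorem~\ref{thm:main}(ii). Keep their reduced matrices fixed. For a dimension vector $\delta$, let $L(\delta)$ be the total price of both matrices minus the sum of the sizes. By Table~\ref{tab:cost}, $L$ is linear, and $L(d)\le0$.

For every $\delta$, the prices bound the corresponding terms in Lemma~\ref{lem:split}. So Theorem~\ref{thm:bound} and \eqref{eq:mult} hold with prices in place of costs, and
\[
L(\delta)\ge\dim\ker(M-\lambda I)\ge0\qquad\text{for all }M\in\sC(\delta).
\]
The hypothesis implies that $td-d'$ is a dimension vector for a large integer $t$. Hence $L(d')\le tL(d)\le0$, and so $\lambda\notin\Sigma(d')$.

(ii) Let $n'_i$ be one plus the position of $n_i$ in the increasing list of distinct sizes. Let $\rho'_e=\min(n'_i,n'_j)$ if the block has full rank, and $\rho'_e=1$ otherwise. The same nullities vanish for $d$ and $d'$, and $\Sigma(d')$ is a union of at most $\sum_in'_i\le k(k+3)/2$ intervals. If all these blocks have full rank, we need not add one.
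\end{proof}

Thus a block that misses full rank by one gives the same inclusion set as a block of rank one. Whether a nullity is zero does matter, as the next example shows.

\begin{example}
\label{ex:rect}
Consider $\sA$ with $A_1=I$, $A_2=A_3=0$, and all singular values of $B_1$ and $B_2$ equal to one. For equal block sizes, $\Sigma=\{-1,0,2\}$. For sizes $(2,1,1)$ the eigenvalues are
\[
\tfrac12\Big(1\pm\sqrt{1+4(1\pm\cos\theta)}\Big),
\]
where $\theta$ is the angle between the two row spaces. By Theorem~\ref{thm:ranks}, $\Sigma=[-1,0]\cup[1,2]$ whenever $n_1>\max(n_2,n_3)$. The scalar matrices with these data, together with their principal submatrices, account for only finitely many of these points.
\end{example}

\subsection{Real symmetric matrices}

Some condition is needed for optimality among real matrices. For $3\times3$ matrices with zero diagonal and unimodular off-diagonal entries, we have $\Sigma=[-2,2]$, whereas the real members have only the eigenvalues $\pm1$ and $\pm2$. Either of the following conditions suffices.

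\begin{corollary}[Optimality for real matrices]
\label{cor:real}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Given any data, double every block size and list every interval twice. The eigenvalues of the real symmetric members of the doubled class form exactly the set $\Sigma$ of the original class.
\item If any two distinct numbers among $0$, the $n_i$, and the $\rho_e$ differ by at least two, then every point of $\Sigma(d)$ is an eigenvalue of a real symmetric member of $\sC(d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Replace each entry $a+\mathrm{i}b$ of $M\in\sC$ by $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$. The result is real symmetric. It has the eigenvalues of $M$, and its blocks have the spectra of the blocks of $M$, all with doubled multiplicities. So every point of $\Sigma$ is attained. Conversely, doubling all $c_i$ and $c_e$ turns a selection into one for the doubled data, with the same reduced matrix and twice the cost. By Theorem~\ref{thm:main}(ii), no point outside $\Sigma$ is attained.

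(ii) Form $d'$ by replacing each entry of $d$ by its position in the increasing list of distinct entries. Then $\Sigma(d')=\Sigma(d)$ by Theorem~\ref{thm:ranks}. By (i), each point of this set is an eigenvalue of a real member of $\sC(2d')$. The spacing assumption ensures that $d-2d'$ has nonnegative entries and nonnegative nullities. Take any real symmetric matrix with these sizes and ranks whose blocks respect the fixed intervals, and form the blockwise direct sum of the two matrices.
\end{proof}

\section{Concluding remarks}
\label{sec:concl}

Once its entries may be chosen at a cost, the R-matrix method yields the smallest inclusion set that the spectra of the individual blocks permit, for complex Hermitian matrices and for real matrices under the conditions of Corollary~\ref{cor:real}. For the forms $\sA$ and $\sT$, and for every other matrix of saddle-point type, the extreme values tabulated in \cite{bg26} and the ordering of the block sizes already determine the optimal interior and extremal bounds. Any further improvement must use relations between blocks, such as principal angles or the identities satisfied by Schur complements.

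Two questions remain. The number of selections grows exponentially with the size of the pattern. This is harmless for double saddle-point systems, but we have not given an efficient way of finding the best selection when $k$ is large. Also, Remark~\ref{rem:gap} shows that the range of an individual eigenvalue away from a gap can require inequalities of a different kind, and we have not determined those ranges.

\end{document}
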